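# Dual decomposition with one-step approximate dynamic programming: counterexamples and a short convergence proof for a corrected algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Rokhforoz, Kebriaei and Nili Ahmadabadi state that alternating one approximate dynamic programming step with one multiplier step solves a strongly convex multi-agent control problem. We show that this theorem is false as published. It also remains false after the most obvious correction of the value update. We then prove convergence of a corrected algorithm, which still uses one Bellman step per multiplier step. We assume compact state and input sets, exact Bellman steps, an attained dual optimum, and coupling constraints imposed in expectation. The value step $a_k\in(0,1]$ and the multiplier step $c_k>0$ must satisfy $\sum c_k=\infty$ and $\sum c_k^2/a_k<\infty$. The multipliers, cost-to-go functions and controls then converge almost surely to optimal ones. The proof rests on a single scalar recursion for the error in the cost-to-go.

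**Keywords:** Multi-agent system; Approximate dynamic programming; Dual decomposition; Coupling constraint; Counterexample

## 1. Introduction

When dynamic agents share a limited resource, pricing the resource splits their joint control problem into local ones. A coordinator adjusts the prices, and each agent solves a dynamic program. Solving that program again after every price change is expensive.

Rokhforoz, Kebriaei and Nili Ahmadabadi [1] proposed that each agent take only one approximate dynamic programming (ADP) step between price changes. Their main result, [1, Theorem 3], asserts that the weighted averages of the inputs converge to the optimum. Their Theorem 1 and Corollary 1 assert convergence of the prices and of the cost-to-go functions.

Price decomposition with exactly solved local problems is well understood. Barty, Carpentier and Girardeau [2] treat random prices. The convergence result closest to ours is that of Séguret et al. [3], who use deterministic prices and simulated trajectories, but solve every local problem at each iteration. Inexact subgradients and primal averaging are analyzed by Larsson, Patriksson and Strömberg [4,5].

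In constrained Markov decision processes, it is customary to update the multiplier more slowly than the value function. This idea is used by Borkar [6] and, for finite horizons and finite state spaces, by Guin and Bhatnagar [7]. Their analyses use multiscale stochastic approximation.

The main theorem of [1] cannot be proved as it stands, because it is false. We are not aware of an earlier correction. Our contributions are as follows.

- We give a scalar deterministic problem on which Theorems 1 and 3 and Corollary 1 of [1] fail for every initialization and every permitted step size (Example 1). The cause is a squared learning rate in the value update.
- We show that deleting the square does not restore the theorem (Example 2).
- We prove the corresponding conclusions for a corrected algorithm with separate value and price steps, together with convergence of the unaveraged controls (Theorems 1–3). These results need an attained dual optimum, and they concern constraints in expectation.

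Theorems 1–3 use the same price step at all stages. Proposition 1 allows the stage-dependent steps of [1], provided that agents report mean inputs and the dual optimal set is bounded. As in the convergence analysis of [1], Bellman steps are evaluated exactly. We make no claim about the neural network implementation.

The techniques are classical. The weighted supremum norm comes from dynamic programming [8], and tracking a moving fixed point is standard in two-time-scale analysis (see, e.g., [9]). The proof of Theorem 1 is the usual stochastic subgradient argument, as in [3, Lemma 4.5], with an added error term. Combining them replaces the four lemmas and the long primal estimate of [1] with a few inequalities, and no limiting differential equation is needed.

Section 2 states the problem, Section 3 its dual, and Section 4 the algorithm. Section 5 proves convergence, Section 6 gives the counterexamples, and Section 7 concludes. The lemmas and Proposition 1 are proved in the Appendix.

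**Notations:** $|\cdot|$ is the Euclidean norm. Vector inequalities and $[\cdot]^+=\max(0,\cdot)$ act componentwise. The indices $i$, $n$ and $k$ denote the agent, the stage and the iteration. Omitting $i$ or $n$ means stacking over that index.

## 2. System model and problem formulation

Agent $i=1,\dots,I$ starts from a possibly random state $x^i(1)$ and evolves as
$$x^i(n+1)=A^ix^i(n)+B^iu^i(n)+w^i(n),\qquad n=1,\dots,N-1. \tag{1}$$
A *control* $u$ chooses each $u^i(n)\in\mathcal U$ as a measurable function of all initial states and all disturbances before stage $n$. Controls that agree almost surely are identified. Define
$$J(u)=\mathbf E\sum_{i}\Big(U_N^i(x^i(N))+\sum_{n<N}U^i(x^i(n),u^i(n))\Big),\qquad g(u)(n)=\mathbf E\sum_i u^i(n)-b(n).$$
The problem is
$$\min_u J(u)\quad\text{subject to}\quad g(u)\le 0. \tag{2}$$

**Assumption 1.** The initial states and disturbances are mutually independent, with known distributions.

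**Assumption 2.** The sets $\mathcal U\subset\mathbb R^q_+$ and $\mathcal W,\mathcal X^i(n)\subset\mathbb R^p$ are compact and convex. Moreover, $x^i(1)\in\mathcal X^i(1)$, $w^i(n)\in\mathcal W$, and $A^i\mathcal X^i(n)+B^i\mathcal U+\mathcal W\subset\mathcal X^i(n+1)$.

**Assumption 3.** The costs $U^i$ and $U^i_N$ are continuous and strongly convex with modulus $\mu>0$.

We write $R=\max_{u\in\mathcal U}|u|$. We also fix a bound $G$ on the norm of the stacked vector $\big(\sum_i u^i(n)-b(n)\big)_{n<N}$ over all inputs in $\mathcal U$.

**Remark 1.** The constraint in [1] is written without an expectation. However, it is dualized there with deterministic multipliers, which gives the Lagrangian of (2). For deterministic systems the two readings agree.

For random systems, local feedback cannot in general reach the optimum under a pathwise constraint. Take $I=N=2$, $A^i=B^i=0$, $\mathcal U=[0,1]$, $b(1)=1$ and $U^i=x^2+(u-x)^2$, with independent initial states uniform on $[0,1]$. The pathwise optimum has $u^1=x^1-\frac12[x^1+x^2-1]^+$, which depends on the other agent's state.

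## 3. Dual decomposition

For a deterministic price vector $\lambda\ge0$, let
$$L(u,\lambda)=J(u)+\lambda^\top g(u),\qquad D(\lambda)=\inf_u L(u,\lambda).$$
The function $D$ is finite, concave and $G$-Lipschitz.

**Assumption 4.** The set $\Lambda^*$ of maximizers of $D$ over $\lambda\ge0$ is nonempty.

Theorem 1 of [1] presupposes this. If some control $\bar u$ has $g(\bar u)<0$, then $D(\lambda)\le J(\bar u)+\lambda^\top g(\bar u)$ shows that $\Lambda^*$ is nonempty and bounded.

Let $V$ be a family of continuous functions $V^i(n,\cdot)$ on $\mathcal X^i(n)$, $1\le n\le N$. For $n<N$, set
$$Q^i_{\lambda,V}(n,x,u)=U^i(x,u)+\lambda(n)^\top u+\mathbf E\,V^i\big(n+1,A^ix+B^iu+w^i(n)\big).$$
The Bellman operator is
$$(T_\lambda V)^i(n,x)=\min_{u\in\mathcal U}Q^i_{\lambda,V}(n,x,u)\quad(n<N),\qquad (T_\lambda V)^i(N,x)=U^i_N(x).$$
It preserves continuity. Backward recursion gives its unique fixed point $V_\lambda$, the optimal cost-to-go at price $\lambda$.

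A feedback law $\pi$ is *greedy for* $(\lambda,V)$ if $\pi^i(n,x)$ always minimizes $Q^i_{\lambda,V}(n,x,\cdot)$. Ties are broken lexicographically, which makes $\pi$ measurable.

## 4. Combining ADP with dual decomposition

**Algorithm 1.** Choose any $\lambda_0\ge0$ and any continuous $V_0$. For $k=0,1,\dots$, perform the following steps.

1. The agents compute the law $\pi_k$ that is greedy for $(\lambda_k,V_k)$. Let $u_k$ be the control that it generates through (1).
2. They take one ADP step:
$$V_{k+1}=(1-a_k)V_k+a_kT_{\lambda_k}V_k. \tag{3}$$
3. They report $\hat u_k$. This is either the input sequence of a fresh, independent simulation of $u_k$ (*sampled reports*) or its expectation (*mean reports*).
4. The coordinator sets $h_k(n)=\sum_i\hat u^i_k(n)-b(n)$ and computes
$$\lambda_{k+1}=[\lambda_k+c_kh_k]^+,\qquad \tilde u_k=\frac1{S_k}\sum_{r=0}^kc_r\hat u_r,\qquad S_k=\sum_{r=0}^kc_r. \tag{4}$$

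The essential change from [1] is (3). In our notation, equation (9) of [1] reads
$$V_{k+1}(n,\cdot)=(1-c_k(n))V_k(n,\cdot)+c_k(n)^2\,(T_{\lambda_k}V_k)(n,\cdot). \tag{5}$$
There $c_k(n)\in(0,1]$ is also the price step at stage $n$. For each $n<N$ it is nonincreasing in $k$, with $\sum_kc_k(n)=\infty$ and $\sum_kc_k(n)^2<\infty$.

## 5. Convergence and optimality

**Assumption 5.** The deterministic steps satisfy $0<a_k\le1$, $c_k>0$, $\sum_kc_k=\infty$ and $\sum_kc_k^2/a_k<\infty$.

In particular, $\sum_k c_k^2<\infty$. A constant $a_k$ is allowed with any nonsummable, square-summable $c_k$.

Assumptions 1–5 are in force for Lemmas 1–3, Theorems 1–3 and Corollary 1. We use the norm
$$\|V\|=\max_{i,n}\ \sup_{x\in\mathcal X^i(n)}\frac{|V^i(n,x)|}{N+1-n}.$$

**Lemma 1.** *For all $\lambda,\lambda'\geq 0$ and all $V,V'$,*
$$\|T_\lambda V-T_{\lambda}V'\|\le(1-1/N)\|V-V'\|,\qquad \|V_\lambda-V_{\lambda'}\|\le NR|\lambda-\lambda'|.$$

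**Lemma 2.** *Let $\lambda,\lambda'\ge0$ and $K=2IN^2$.*

*(a) The law $\pi_\lambda$ that is greedy for $(\lambda,V_\lambda)$ is continuous. Its control $u_\lambda$ is the unique minimizer of $L(\cdot,\lambda)$.*

*(b) If $u$ is generated by the law greedy for $(\lambda,V)$, then $L(u,\lambda)\le D(\lambda)+K\|V-V_\lambda\|$.*

*(c) If $\pi$ is greedy for $(\lambda',V)$, then for all $i,n,x$,*
$$\tfrac\mu4|\pi^i(n,x)-\pi^i_\lambda(n,x)|^2\le R|\lambda'-\lambda|+N\|V-V_\lambda\|.$$

The next lemma is the central estimate. It compares $V_k$ with the optimal cost-to-go at the *current* price, so it needs no information about where the prices go.

**Lemma 3.** *Let $\delta_k=\|V_k-V_{\lambda_k}\|$. On every run of Algorithm 1, $\sum_kc_k\delta_k<\infty$ and $\delta_k\to0$.*

We also use the following case of the Robbins–Siegmund theorem [10]. Suppose that nonnegative adapted sequences satisfy $\mathbf E[Z_{k+1}\mid\mathcal F_k]\le Z_k-X_k+Y_k$, and that $\sum Y_k<\infty$ almost surely. Then, almost surely, $Z_k$ has a finite limit and $\sum X_k<\infty$.

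Below, $\mathcal F_k$ is generated by the simulations before iteration $k$. Expectations of a control, including those in $J$ and $g$, are taken with its feedback law held fixed. Thus $\mathbf E[h_k\mid\mathcal F_k]=g(u_k)$. In the conclusions, "almost surely" refers to the simulations.

**Theorem 1.** *Almost surely, $\lambda_k$ converges to a point $\lambda_\infty\in\Lambda^*$.*

**Proof.** Fix $\lambda^*\in\Lambda^*$. By Lemma 2(b),
$$D(\lambda^*)\le L(u_k,\lambda^*)\le D(\lambda_k)+K\delta_k+g(u_k)^\top(\lambda^*-\lambda_k).$$
The projection in (4) is nonexpansive, so
$$\mathbf E\big[|\lambda_{k+1}-\lambda^*|^2\mid\mathcal F_k\big]\le|\lambda_k-\lambda^*|^2-2c_k\big(D(\lambda^*)-D(\lambda_k)\big)+2Kc_k\delta_k+G^2c_k^2 .$$
The last two terms are summable by Lemma 3 and Assumption 5. Hence, almost surely, $|\lambda_k-\lambda^*|$ converges and $\sum_kc_k(D(\lambda^*)-D(\lambda_k))<\infty$.

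Apply this to a countable dense subset of $\Lambda^*$. By the triangle inequality, almost surely $|\lambda_k-\lambda^*|$ converges for all $\lambda^*\in\Lambda^*$ simultaneously.

Since $\sum c_k=\infty$, the values $D(\lambda_k)$ tend to $\max D$ along a subsequence. The bounded sequence $\lambda_k$ therefore has a limit point $\lambda_\infty\in\Lambda^*$. The convergent sequence $|\lambda_k-\lambda_\infty|$ must then tend to zero. □

Write $u_\infty=u_{\lambda_\infty}$.

**Corollary 1.** *Almost surely, $V_k\to V_{\lambda_\infty}$ and $\pi_k\to\pi_{\lambda_\infty}$ uniformly. Also, $u_k\to u_\infty$ uniformly in the initial states and disturbances.*

**Proof.** Lemmas 1 and 3 give $\|V_k-V_{\lambda_\infty}\|\le\delta_k+NR|\lambda_k-\lambda_\infty|\to0$. Lemma 2(c) then gives convergence of the laws. The last claim follows by induction on $n$ in (1), since $\pi_{\lambda_\infty}$ is uniformly continuous. □

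**Theorem 2.** *Almost surely, $\tilde u_k\to\mathbf Eu_\infty$, $g(u_\infty)\le0$ and $\lambda_\infty^\top g(u_\infty)=0$.*

**Proof.** By Corollary 1, $\mathbf E[\hat u_k\mid\mathcal F_k]\to\mathbf Eu_\infty$. The martingale $\sum_{r\le k}c_r(\hat u_r-\mathbf E[\hat u_r\mid\mathcal F_r])$ is bounded in $L^2$, so it converges almost surely. Since $S_k\to\infty$, we obtain $\tilde u_k\to\mathbf Eu_\infty$. Consequently $S_k^{-1}\sum_{r\le k}c_rh_r\to g(u_\infty)$.

For each coordinate $j$, (4) gives
$$c_rh_{r,j}\le\lambda_{r+1,j}-\lambda_{r,j}.$$
If $\lambda_{\infty,j}>0$, equality holds for all large $r$. Sum over $r\le k$, divide by $S_k$ and let $k\to\infty$. This gives $g(u_\infty)_j\le0$, with equality when $\lambda_{\infty,j}>0$. □

**Theorem 3.** *Problem (2) has a unique solution $u^*$. Almost surely,*
$$u_k\to u^*\ \text{ in }L^\infty,\qquad J(u_k)\to J(u^*),\qquad \tilde u_k\to\mathbf Eu^*.$$
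*In particular, for a deterministic system, $\tilde u^i_k(n)\to u^{*i}(n)$ for all $i$ and $n$.*

**Proof.** By Theorem 2, $u_\infty$ is feasible. For any feasible $u$, Lemma 2(a) and Theorem 2 give
$$J(u)\ge L(u,\lambda_\infty)\ge L(u_\infty,\lambda_\infty)=J(u_\infty).$$
The second inequality is strict unless $u=u_\infty$. So $u_\infty$ is the unique solution. The limits follow from Corollary 1, Theorem 2 and continuity of the costs. □

The following complement, which is not needed above, treats stage-dependent price steps. With constant $a_k$, it covers all price steps permitted in [1].

**Proposition 1.** *Let Assumptions 1–4 hold, let $\Lambda^*$ be bounded, and use mean reports. At stage $n$, replace $c_k$ in (4) by $c_k(n)>0$, where $\sum_kc_k(n)=\infty$. Suppose that $0<a_k\le1$ and $\sum_k\max_nc_k(n)^2/a_k<\infty$. Then $\operatorname{dist}(\lambda_k,\Lambda^*)\to0$, and the conclusions of Theorem 3 hold. If $\Lambda^*$ is a single point, those of Theorem 1 and Corollary 1 hold too.*

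## 6. Counterexamples

Both examples are deterministic and strictly feasible. The failures therefore do not depend on Remark 1 or on the existence of multipliers.

### 6.1. The published update

**Example 1.** Take one scalar agent with $N=3$, $x(1)=0$, $x(n+1)=u(n)$ and $\mathcal U=[0,1]$. Let
$$U(x,u)=(x-1)^2+u^2,\qquad U_N(x)=x^2,\qquad b(1)=\tfrac14,\qquad b(2)=1.$$
Then $J=1+u(1)^2+(u(1)-1)^2+2u(2)^2$. Hence $u^*(1)=\frac14$ and $\lambda^*(1)=1$, and the optimal cost-to-go at stage 2 is $(x-1)^2$.

Run the algorithm of [1], with update (5), from any continuous $V_0$ and any $\lambda_0\ge0$. Put $m_k(n)=\sup_{[0,1]}|V_k(n,\cdot)|$. By (5), $m_k(3)\le\bar m:=\max(m_0(3),1)$ for all $k$.

Since $\lambda_k\ge0$ and the input $0$ is available, $|(T_{\lambda_k}V_k)(2,x)|\le1+\bar m$. Therefore
$$m_{k+1}(2)\le(1-c_k(2))\,m_k(2)+(1+\bar m)\,c_k(2)^2.$$
Iterate from an index $k_0$ and use $\sum_k c_k(2)=\infty$. This gives
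$$\limsup_km_k(2)\le(1+\bar m)\sum_{r\ge k_0}c_r(2)^2.$$
Letting $k_0\to\infty$ shows that $m_k(2)\to0$.

Comparing the greedy input with the input $0$ now gives
$$u_k(1)^2\le V_k(2,0)-V_k(2,u_k(1))\le2m_k(2)\to0.$$
The excess $u_k(1)-\frac14$ is thus eventually below $-\frac18$, and $\lambda_k(1)$ is eventually zero. Altogether,
$$\tilde u_k(1)\to0\ne u^*(1),\qquad\lambda_k(1)\to0\ne\lambda^*(1),\qquad V_k(2,\cdot)\to0 .$$
This contradicts Theorem 3, Theorem 1 and Corollary 1 of [1], respectively.

Two steps in the argument of [1] fail on this example. The proof of its Lemma 4 uses $V_k\ge V^*$, which is violated here. The proof of its Theorem 1 treats $h_k$ as a subgradient of the dual function, although $h_k$ is computed from $V_k$ and not from $V_{\lambda_k}$.

### 6.2. The update without the square

Deleting the square in (5) gives Algorithm 1 with $a_k=c_k$, a choice that Assumption 5 excludes. The next example shows that this version can also fail. It works for any $c_k\in(0,1]$ with $\sum c_k=\infty$ and $\sum c_k^2<\infty$.

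**Example 2.** Take $I=3$, $N=4$, $b=0$ and zero initial states. Inputs are $u=(\alpha,\beta)\in[-1,1]\times[-7,7]$, and we put $e=(1,7)$.

Agent 1 has state $(y,z)\in[-1,1]^2$, next state $(\alpha,y)$, and costs
$$U^1=\tfrac14\alpha^2+\tfrac12(\beta+6z)^2+\tfrac18(y^2+z^2)-\alpha-\beta,\qquad U_N^1=P:=\tfrac14y^2+\tfrac18z^2.$$
Agents 2 and 3 have $A^i=B^i=0$, terminal cost $|x|^2$, and stage costs
$$U^2=|x|^2+\tfrac12|u+e|^2-\alpha-\beta,\qquad U^3=|x|^2+\tfrac12|u-e|^2-\alpha-\beta.$$
All costs are strongly convex. To meet the sign conventions of [1], translate the inputs by $e$, the bound $b$ by $3e$, and the state of agent 1 by $(1,1)$, and add constants to the costs. In the new coordinates, the iterates below change only by constant terms in $V_k$.

*Greedy inputs.* Write the price at a stage as $(1,1)+\ell$, with $\ell=(\ell_\alpha,\ell_\beta)$ small. Agents 2 and 3 choose $-e+[-\ell]^+$ and $e-[\ell]^+$. Their sum is $-\ell$.

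Suppose that the next-stage value of agent 1 is $P+sy+tz+\text{const}$, with $s$ small. At every state, its greedy input and Bellman update are
$$\alpha=-\ell_\alpha-s,\qquad\beta=-6z-\ell_\beta,\qquad P+ty-6\ell_\beta z+\text{const}. \tag{6}$$
At $\ell=0$, the optimal cost-to-go is thus $P+\text{const}$ at every stage. The resulting inputs $0,-e,e$ meet all constraints with equality, so they are optimal.

*An invariant family.* Consider iterates of the form
$$\ell_k(1)=(\xi_k,0),\qquad\ell_k(2)=0,\qquad\ell_k(3)=(0,\eta_k),$$
$$V^1_k(2,\cdot)=P+s_ky,\qquad V^1_k(3,\cdot)=P+t_kz,\qquad V^1_k(4,\cdot)=P,$$
where additive constants are omitted. The other components of $V_k$ do not affect the inputs.

By (6), the three inputs of agent 1 are $(-\xi_k-s_k,0)$, $(0,0)$ and $(0,6\xi_k+6s_k-\eta_k)$. So, while $\zeta_k=(\xi_k,\eta_k,s_k,t_k)^\top$ is small, this form is preserved and
$$\zeta_{k+1}=\zeta_k+c_kH\zeta_k,\qquad H=\begin{pmatrix}-2&0&-1&0\\6&-2&6&0\\0&0&-1&1\\0&-6&0&-1\end{pmatrix}.$$

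*A persistent oscillation.* Let $\sigma=\mathrm i\sqrt8$ and $v=(1,\,-5-\sigma/2,\,-2-\sigma,\,6-3\sigma)^\top$. Direct multiplication gives $Hv=\sigma v$. Starting from $\zeta_0=\varepsilon\operatorname{Re}v$, we obtain
$$\zeta_k=\rho_k\operatorname{Re}(\mathrm e^{\mathrm i\varphi_k}v),\qquad\rho_k=\varepsilon\prod_{r<k}\sqrt{1+8c_r^2},\qquad\varphi_k=\sum_{r<k}\arctan(\sqrt8\,c_r).$$
Since $\sum c_k^2<\infty$, the amplitudes $\rho_k$ increase to a finite limit $\rho>0$ proportional to $\varepsilon$. For small $\varepsilon>0$, the linear recursion is therefore valid for all $k$.

The phase $\varphi_k$ tends to infinity, with increments asymptotic to $\sqrt8\,c_k\to0$. Hence $\xi_k=\rho_k\cos\varphi_k$ does not converge, and neither do the prices.

The first input coordinate of agent 2 at stage 1 is $-1+\rho_k[-\cos\varphi_k]^+$. Its $c_k$-weighted averages are asymptotically Riemann averages in $\varphi$, and $[-\cos\varphi]^+$ has mean $1/\pi$ over a period. These averages therefore converge to $-1+\rho/\pi$, while the optimal value is $-1$.

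## 7. Conclusion

The convergence theorem of [1] fails both as published and with the square removed from its value update. One Bellman step per price step does suffice when the two step sizes satisfy Assumption 5. Under Assumptions 1–4, the corrected algorithm then solves the problem with coupling constraints in expectation. Stage-dependent price steps with sampled reports, and errors from function approximation, are not covered here.

## Appendix

**Proof of Lemma 1.** For $n<N$, the definitions give
$$|Q^i_{\lambda,V}-Q^i_{\lambda',V'}|\le R|\lambda-\lambda'|+(N-n)\|V-V'\|. \tag{A.1}$$
Taking minima over $u$ preserves this bound, and the terminal components of $T_\lambda V$ and $T_{\lambda'}V'$ agree. Dividing by $N+1-n\le N$ yields
$$\|T_\lambda V-T_{\lambda'}V'\|\le R|\lambda-\lambda'|+(1-1/N)\|V-V'\|.$$
Take $\lambda'=\lambda$ for the first claim. Take $V=V_\lambda$ and $V'=V_{\lambda'}$ for the second. □

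**Proof of Lemma 2.** Partial minimization preserves convexity, so every $V^i_\lambda(n,\cdot)$ is convex by backward induction. Thus $Q^i_{\lambda,V_\lambda}$ is continuous and $\mu$-strongly convex in $u$. Its minimizer $\pi^i_\lambda(n,x)$ is unique, hence continuous by compactness, and
$$\Delta^i(n,x,u):=Q^i_{\lambda,V_\lambda}(n,x,u)-V^i_\lambda(n,x)\ge\tfrac\mu2|u-\pi^i_\lambda(n,x)|^2. \tag{A.2}$$

For any control, independence of the disturbances and telescoping in $n$ give
$$L(u,\lambda)=\sum_i\mathbf EV^i_\lambda(1,x^i(1))-\lambda^\top b+\mathbf E\sum_{i}\sum_{n<N}\Delta^i(n,x^i(n),u^i(n)). \tag{A.3}$$
By (A.2), the last term is nonnegative and vanishes exactly when $u=u_\lambda$. This proves (a), and shows that the last term equals $L(u,\lambda)-D(\lambda)$.

If $\pi$ is greedy for $(\lambda',V)$, two applications of (A.1) give
$$\Delta^i(n,x,\pi^i(n,x))\le2R|\lambda'-\lambda|+2N\|V-V_\lambda\|.$$
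Together with (A.2), this proves (c). Inserted into (A.3) with $\lambda'=\lambda$, it proves (b). □

**Proof of Lemma 3.** Put $\theta_k=a_k/N$ and $M=NRG$. Lemma 1 and (3) give $\|V_{k+1}-V_{\lambda_k}\|\le(1-\theta_k)\delta_k$. Since $|\lambda_{k+1}-\lambda_k|\le Gc_k$, Lemma 1 also gives
$$\delta_{k+1}\le(1-\theta_k)\delta_k+Mc_k.$$
The right side is a convex combination of $\delta_k$ and $Mc_k/\theta_k$. Squaring therefore yields
$$\delta_{k+1}^2\le\delta_k^2-\theta_k\delta_k^2+M^2c_k^2/\theta_k.$$
The last term is summable, so $\delta_k$ converges and $\sum\theta_k\delta_k^2<\infty$. Hence
$$2\sum_k c_k\delta_k\le\sum_k\big(\theta_k\delta_k^2+c_k^2/\theta_k\big)<\infty.$$
Since $\sum c_k=\infty$, the limit of $\delta_k$ is zero. □

**Proof of Proposition 1.** Put $\bar c_k=\max_nc_k(n)$, $\gamma(\lambda)=g(u_\lambda)$ and $m=\mu/(2I)$. The proof of Lemma 3 applies with $\bar c_k$ in place of $c_k$.

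States are affine in the control, so $L(\cdot,\lambda)$ is $\mu$-strongly convex in $L^2$. Therefore
$$L(u,\lambda)-D(\lambda)\ge\tfrac\mu2\mathbf E|u-u_\lambda|^2\ge m|g(u)-\gamma(\lambda)|^2. \tag{A.4}$$
By Lemma 2(b), the error $\epsilon_k=h_k-\gamma(\lambda_k)$ satisfies $m|\epsilon_k|^2\le K\delta_k$. Hence $\epsilon_k\to0$ and $\sum\bar c_k|\epsilon_k|^2<\infty$.

Let $d_k=\lambda_{k+1}-\lambda_k$ and $\omega_k=h_k^\top d_k$. The price update gives $\omega_k=\sum_j|h_{k,j}||d_{k,j}|\ge|d_k|^2/\bar c_k$. Apply (A.4) with $u=u_{\lambda_{k+1}}$ and $\lambda=\lambda_k$, and then Young's inequality twice:
$$\begin{aligned}D(\lambda_{k+1})-D(\lambda_k)&\ge m|\gamma(\lambda_{k+1})-\gamma(\lambda_k)|^2+\gamma(\lambda_{k+1})^\top d_k\\&\ge\gamma(\lambda_k)^\top d_k-\frac{|d_k|^2}{4m}\ \ge\ \frac{\omega_k}2-\frac{\bar c_k|\epsilon_k|^2}2-\frac{G^2\bar c_k^2}{4m}.\end{aligned}$$
Since $D$ is bounded above, $D(\lambda_k)$ converges and $\sum\omega_k<\infty$. The superlevel sets of the continuous concave function $D$ are bounded, because $\Lambda^*$ is nonempty and bounded. So $\lambda_k$ is bounded.

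Let $\bar\lambda$ be a limit point of $\lambda_k$, and put $\bar\gamma=\gamma(\bar\lambda)$. We claim that $\bar\gamma\le0$ and $\bar\lambda^\top\bar\gamma=0$. We may assume $\bar\gamma\ne0$. Let $2\tau$ be the smallest nonzero $|\bar\gamma_j|$. Applying (A.4) with $u=u_{\bar\lambda}$ gives
$$m|\gamma(\lambda_k)-\bar\gamma|^2\le D(\bar\lambda)-D(\lambda_k)+\bar\gamma^\top(\lambda_k-\bar\lambda). \tag{A.5}$$
Choose a large $k_0$, with $\lambda_{k_0}$ close to $\bar\lambda$, such that for all $k\ge k_0$,
$$|\epsilon_k|\le\frac\tau2,\qquad|D(\bar\lambda)-D(\lambda_k)|+|\bar\gamma^\top(\lambda_{k_0}-\bar\lambda)|+2\sum_{r\ge k_0}\omega_r\le\frac{m\tau^2}4.$$

Suppose that $|h_r-\bar\gamma|\le\tau$ for $k_0\le r<k$. For these $r$ we have $|\bar\gamma_j|\le2|h_{r,j}|$ for every $j$, so $|\bar\gamma^\top d_r|\le2\omega_r$. Then (A.5) gives $|\gamma(\lambda_k)-\bar\gamma|\le\tau/2$, and hence $|h_k-\bar\gamma|\le\tau$. By induction, this holds for all $k\ge k_0$.

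Now $\bar\gamma_j>0$ would force $\lambda_{k,j}\to\infty$, which is impossible. If $\bar\gamma_j<0$, then $\lambda_{k,j}$ is eventually zero, so $\bar\lambda_j=0$. This proves the claim.

It follows that $D(\lambda)\le J(u_{\bar\lambda})=D(\bar\lambda)$ for all $\lambda\ge0$, so $\bar\lambda\in\Lambda^*$. The proof of Theorem 3 shows that $u_{\bar\lambda}$ is the unique solution $u^*$. Finally, the proof of Corollary 1 applies along every convergent subsequence of $\lambda_k$. This gives $u_k\to u^*$, and the remaining conclusions follow. □
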